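# A Short Proof of the Convergence Rate for Spline Estimators in Spatial Functional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the least squares spline estimator in the linear regression of a real response on a random surface. Guillas and Lai showed that it converges in probability at an exponential rate. We give a short, self-contained proof, which consists in subtracting the two systems of normal equations and averaging over the event that the estimator fails. The argument covers bounded or normal noise, with or without a penalty, and gives a one-term bound that implies their three-term bound with the same numerical constants. Their displayed formula omits some normalizing factors. We restore these and show by examples that the formula is false without them.

## 1 Introduction

Many measurements, such as pollutant concentrations over a continent, are naturally viewed as random surfaces. Functional data analysis [13] relates such a surface $X$ to a real response $Y$ through the model

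$$Y=f(X)+\epsilon=\langle g,X\rangle+\epsilon,\qquad E(\epsilon X)=0. \tag{1}$$

Here $g$ and $X$ belong to a Hilbert space $H$ of functions on a polygonal domain $\mathcal D$, usually $L_2(\mathcal D)$. Spline estimators of $g$ were studied in [2] for curves and by Guillas and Lai [4] for surfaces. The main result of [4], Theorem 3.4, is an exponential bound on the probability that the empirical least squares spline is far from its population counterpart. Theorems 3.5, 4.4 and 4.5 there extend it to Gaussian noise and to penalized estimators. These four theorems are our subject.

The proof in [4] quotes the perturbation theorem for linear systems [3], which applies only when the empirical matrix is close to its mean. It therefore splits into cases, assigns a threshold to each source of error, and combines Hoeffding's inequality [5] with union bounds over $m^2+2m$ averages, where $m$ is the dimension of the spline space. Later treatments of least squares have a similar structure. [6] first controls the inverse of the empirical matrix by a matrix tail inequality, and then applies vector tail inequalities. [7, Theorem 2.1] gives a short deterministic perturbation inequality, after which two deviations remain to be bounded. [11] avoids matrix concentration for ridge regression, but obtains bounds in expectation rather than tail bounds.

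Our approach is to condition on the event $B$ that the estimator fails. On $B$, the normal equations force the sampling errors to be large. Given $B$, each sampling error has mean square at most a constant times $n^{-1}\log(2/P(B))$. Comparing these two facts bounds $P(B)$. We never invert the empirical matrix, and we need no perturbation theorem, case distinction or choice of thresholds. In the Euclidean norm we need no union bound either.

The ingredients are classical, and our contribution is their combination. Working with unsolved normal equations is a standard device, used for instance in [8]. Deriving tail bounds from expectations conditional on an event is explained by Massart [10, Chapter 2], following an argument of Pisier. The hyperbolic cosine is a familiar test function, see [12]. We prove every estimate that we use.

Section 2 states the bound, together with two corrections that the formula in [4] requires. Section 3 contains the proof, and Section 4 adds the penalty. Section 5, which is not needed for the proof, shows that both corrections are necessary.

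## 2 Preliminary on Spline Estimators

Let $S_d^r(\triangle)\subset H$ be the space of $C^r$ piecewise polynomials of degree $d$ on a fixed triangulation $\triangle$ of $\mathcal D$, with basis $\phi_1,\dots,\phi_m$. The sample consists of independent pairs $(X_\ell,\epsilon_\ell)$, $\ell=1,\dots,n$, with responses $Y_\ell$ as in (1). The $X_\ell$ are distributed as $X$, which is bounded almost surely. Let $z_\ell\in\mathbf R^m$ have entries $z_{\ell j}=\langle\phi_j,X_\ell\rangle$. Let $M$, $M_b$ and, for bounded noise, $M_\epsilon$ be positive constants such that almost surely

$$|z_{\ell j}z_{\ell k}|\le M,\qquad |f(X_\ell)z_{\ell j}|\le M_b,\qquad |\epsilon_\ell z_{\ell j}|\le M_\epsilon\qquad\text{for all }\ell,j,k.$$

The spline $S_\alpha=\sum c_j\phi_j$ minimizes $E(Y-\langle\beta,X\rangle)^2$ over $\beta\in S_d^r(\triangle)$. An empirical estimate $\widehat S_{\alpha,n}=\sum\hat c_j\phi_j$ is any minimizer of $\frac1n\sum_\ell(Y_\ell-\langle\beta,X_\ell\rangle)^2$ over the same space. These splines are characterized by the normal equations $Ac=b$ and $\hat A\hat c=\hat b$, where

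$$\hat A=\frac1n\sum_{\ell=1}^n z_\ell z_\ell^T,\qquad \hat b=\frac1n\sum_{\ell=1}^n f(X_\ell)z_\ell+\frac1n\sum_{\ell=1}^n\epsilon_\ell z_\ell,\qquad A=E\hat A,\qquad b=E\hat b. \tag{2}$$

As in [4], $A$ is invertible, and $S_\alpha\ne0$ so that the relative error is defined.

Both the Euclidean norm and the maximum norm on $\mathbf R^m$ occur in [4], and we treat both. Fix one of them, give matrices the induced norm, and put

$$\kappa(A)=\|A\|\,\|A^{-1}\|,\qquad q=\begin{cases}m&\text{for the Euclidean norm},\\ 1&\text{for the maximum norm}.\end{cases}$$

Splines may be measured in any norm, for example that of $L_2(\mathcal D)$. Let $\gamma=K_1/K_2\le 1$, where $K_1,K_2$ are any positive constants with

$$K_1\|s\|\le\Big\|\sum_{j} s_j\phi_j\Big\|\le K_2\|s\|\qquad\text{for all }s\in\mathbf R^m. \tag{3}$$

Such constants exist because the space is finite-dimensional. The $\gamma$ of [4] comes from the stability constants of a local spline basis [9], which are one admissible choice.

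For $\delta>0$, let $B$ be the event that some empirical estimate satisfies

$$\|\widehat S_{\alpha,n}-S_\alpha\|\ge\delta\|S_\alpha\|.$$

This includes the event that $\hat A$ is singular, since the minimizers then form an unbounded set. The bound to be proved, in the range $0<\delta\le1$ considered in [4], is

$$
\begin{aligned}
P(B)\le{}&4m^2\exp\Big(-\frac{n\gamma^2\delta^2\|A\|^2}{32\kappa(A)^2m^2M^2}\Big)\\
&+2m\exp\Big(-\frac{n\gamma^2\delta^2\|b\|^2}{128\kappa(A)^2qM_b^2}\Big)
+2m\exp\Big(-\frac{n\gamma^2\delta^2\|b\|^2}{128\kappa(A)^2qM_\epsilon^2}\Big).
\end{aligned}\tag{4}
$$

This is formula (9) of [4] with two corrections. First, the factors $\|A\|^2$ and $\|b\|^2$ are lost there when estimates for absolute errors are applied to relative errors. Second, the argument there passes between the two vector norms without a conversion factor, which is the role of $q$. With the maximum norm used throughout, (4) is exactly what that argument proves. In either norm, (4) implies the formula as printed whenever $\|A\|\ge1$ and $\|b\|^2\ge q$.

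## 3 Convergence of the Empirical Estimate

We call a random variable $\xi$ *$K$-subgaussian* if $Ee^{\theta(\xi-E\xi)}\le e^{\theta^2K^2/2}$ for all real $\theta$. If $|\xi|\le K$, then $\xi$ is $K$-subgaussian. This is Hoeffding's lemma, and its usual proof [1, Lemma 2.2] is as follows. The function $\psi(\theta)=\log Ee^{\theta\xi}$ satisfies $\psi(0)=0$, $\psi'(0)=E\xi$ and $\psi''(\theta)\le E(\xi^2e^{\theta\xi})/Ee^{\theta\xi}\le K^2$, so $\psi(\theta)\le\theta E\xi+\theta^2K^2/2$.

For an event $G$ of positive probability, write $|W|_G=E(W^2\mid G)^{1/2}$. This is the $L_2$ norm for the conditional probability, so it obeys the triangle inequality. We need one lemma.

**Lemma 3.1** *Let $\xi_1,\dots,\xi_n$ be independent and $K$-subgaussian, and let $W=\frac1n\sum_\ell(\xi_\ell-E\xi_\ell)$. If $G$ is any event with $P(G)=2e^{-n\tau^2/2}$, where $\tau>0$, then $|W|_G\le K\tau$.*

**Proof.** Put $a=|W|_G$. The function $x\mapsto\cosh(\theta\sqrt x)$ is convex on $[0,\infty)$, since its power series has nonnegative coefficients. By Jensen's inequality and independence,

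$$\tfrac12e^{\theta a}\le\cosh(\theta a)\le E(\cosh\theta W\mid G)\le\frac{E\cosh\theta W}{P(G)}\le\tfrac12\exp\Big(\frac{\theta^2K^2}{2n}+\frac{n\tau^2}{2}\Big).$$

Take $\theta=n\tau/K$. ■

We now estimate $P(B)$ for bounded noise. Put $t=\gamma\delta$, $u=\hat c-c$, $R=A-\hat A$ and $v=\hat b-b$. Subtracting the normal equations gives

$$Au=R\hat c+v.$$

On $B$, by (3), some minimizer has $\|u\|\ge t\|c\|>0$, and hence $\|\hat c\|\le(1+t)\|u\|/t$. Multiplying the inequality $\|u\|/\|A^{-1}\|\le\|Au\|\le\|R\|\|\hat c\|+\|v\|$ by $t/\|u\|$, we find that

$$\frac{t}{\|A^{-1}\|}\le(1+t)\|R\|+\frac{\|v\|}{\|c\|}\qquad\text{on }B. \tag{5}$$

We may assume that $P(B)>0$ and write $P(B)=2e^{-n\tau^2/2}$ with $\tau>0$. By (2) and Lemma 3.1,

$$|R_{jk}|_B\le M\tau,\qquad |v_j|_B\le(M_b+M_\epsilon)\tau. \tag{6}$$

In the Euclidean case, $\|R\|^2\le\sum_{j,k}R_{jk}^2$ and $\|v\|^2=\sum_jv_j^2$. Applying $|\cdot|_B$ to (5) therefore gives

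$$t\le L\tau,\qquad\text{where}\quad L=\|A^{-1}\|\Big((1+\gamma\delta)\,mM+\frac{\sqrt q\,(M_b+M_\epsilon)}{\|c\|}\Big). \tag{7}$$

That is, $P(B)\le2\exp(-nt^2/(2L^2))$.

For the maximum norm we apply the same argument to a single row. Since $\|Au\|=|(Au)_j|$ for some $j$, the derivation of (5) shows that $B$ is covered by the $m$ events

$$B_j=\Big\{\frac t{\|A^{-1}\|}\le(1+t)\sum_{k=1}^m|R_{jk}|+\frac{|v_j|}{\|c\|}\Big\}.$$

Using (6) with $B_j$ in place of $B$ gives (7) with $q=1$, so $P(B_j)\le2\exp(-nt^2/(2L^2))$ for each $j$. We have proved the following.

**Theorem 3.1** *In the setting of Section 2, suppose that the noise is bounded. Then for all $n\ge1$ and $\delta>0$, with $L$ as in (7),*

$$P(B)\le\frac{2m}{q}\exp\Big(-\frac{n\gamma^2\delta^2}{2L^2}\Big). \tag{8}$$

The main theorem of [4] is a weaker form of this bound.

**Theorem 3.2** *Under the same assumptions, $\widehat S_{\alpha,n}$ converges to $S_\alpha$ in probability, and (4) holds for $0<\delta\le1$.*

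**Proof.** Convergence is clear from (8). The three exponentials in (4) are $\exp(-n\gamma^2\delta^2/(2L_i^2))$, where

$$L_1=\frac{4\kappa(A)mM}{\|A\|},\qquad L_2=\frac{8\kappa(A)\sqrt q\,M_b}{\|b\|},\qquad L_3=\frac{8\kappa(A)\sqrt q\,M_\epsilon}{\|b\|}.$$

Since $\gamma\delta\le1$ and $\|b\|\le\|A\|\|c\|$, we have $L\le L_1/2+L_2/8+L_3/8\le\max_iL_i$. So the right side of (8) is at most one of the three terms of (4). ■

In [4] it is also assumed that the probability $p_n$ that $\hat A$ is singular tends to zero. We did not use this assumption. It follows on letting $\delta\to\infty$ in (8), which in the Euclidean norm gives $p_n\le2\exp\big(-n/(2\|A^{-1}\|^2m^2M^2)\big)$.

Next we turn to Gaussian noise. We do not require $\epsilon_\ell$ to be independent of $X_\ell$.

**Theorem 3.3** *In the setting of Section 2, suppose that each $\epsilon_\ell$ is $N(0,\sigma^2)$ and that $|z_{\ell j}|\le C$ almost surely. Then (8) holds with $2\sigma C$ in place of $M_\epsilon$. For $0<\delta\le 1$, (4) holds with $\sigma C$ in place of $M_\epsilon$.*

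**Proof.** The variable $\xi=\epsilon_\ell z_{\ell j}$ has mean zero, so $Ee^{-\theta\xi}\ge1$. By the inequalities $xy\le(x^2+y^2)/2$ and $(EW)^2\le EW^2$,

$$Ee^{\theta\xi}\le Ee^{\theta\xi}\,Ee^{-\theta\xi}\le E\cosh(2\theta\xi)\le E\cosh(2\theta C\epsilon_\ell)=e^{2\theta^2\sigma^2C^2}.$$

Thus $\xi$ is $2\sigma C$-subgaussian, which is all that (6) requires, and (8) follows. If $L_3$ is defined with $\sigma C$ in place of $M_\epsilon$, then $L\le L_1/2+L_2/8+L_3/4\le\max_iL_i$, and (4) follows as before. ■

This is Theorem 3.5 of [4], with the same two corrections to its formula (10).

## 4 Convergence of the Empirical Estimate with Penalty

In this section we add $\rho\,\mathcal E(\beta,\beta)$ to both least squares criteria, where $\rho>0$ and $\mathcal E$ is a positive semidefinite symmetric bilinear form, such as the energy $\mathcal E_r$ of [4]. Call the minimizers $S_{\alpha,\rho}$ and $\widehat S_{\alpha,\rho,n}$. The only change in the normal equations is that the matrix $\rho[\mathcal E(\phi_j,\phi_k)]$ is added to both $A$ and $\hat A$. Hence $R$ and $v$ are unchanged, and Section 3 applies word for word. This gives Theorems 4.4 and 4.5 of [4].

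**Theorem 4.1** *Suppose that the penalized matrix $A$ is invertible and that $S_{\alpha,\rho}\neq0$. Then Theorems 3.1, 3.2 and 3.3 hold for $\widehat S_{\alpha,\rho,n}$ and $S_{\alpha,\rho}$, with this matrix $A$ and with $c=A^{-1}b$.*

## 5 Examples

We show that neither correction in (4) can be omitted. Take $H=L_2(\mathcal D)$ and $g=\phi_1$. Let $z$ be uniform on $\{-1,1\}^m$, and let $X$ be the spline determined by $(\langle\phi_j,X\rangle)_{j\le m}=z$. Let $\epsilon=\pm\sigma$ with equal probabilities, independently of $X$. Then

$$A=I,\qquad b=c=(1,0,\dots,0)^T,\qquad \kappa(A)=M=M_b=1,\qquad M_\epsilon=\sigma.$$

In both examples $\delta=1$.

### 5.1 The normalizing factors

Take $\sigma=1$ and $n\ge m$. With positive probability, the vectors $z_1,\dots,z_n$ span $\mathbf R^m$ and $\epsilon_\ell=z_{\ell1}$ for all $\ell$. The estimate is then unique and equals $2S_\alpha$, so its relative error is $1$.

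Now multiply $X$ and $\epsilon$ by $h>0$. This leaves both splines, $\gamma$ and $\kappa(A)$ unchanged, and multiplies $M$, $M_b$ and $M_\epsilon$ by $h^2$. Without the factors $\|A\|^2$ and $\|b\|^2$, the right side of (4) would tend to zero as $h\to0$, while the left side is a positive constant.

### 5.2 The dimension factor

Use the Euclidean norm. Fix $m$, take $\sigma^2=2n/(\gamma^2m)$, and let $n\to\infty$. We have $\hat Au=\frac1n\sum_\ell\epsilon_\ell z_\ell$ and $\hat A\to I$ in probability. By the central limit theorem, $\gamma^2\|u\|^2$ converges in law to $2\chi_m^2/m$. By (3), the relative error of the spline is at least $\gamma\|u\|$. Chebyshev's inequality then gives

$$\liminf_{n\to\infty}P(B)\ge P(\chi_m^2\ge m/2)\ge1-8/m.$$

If $q$ were replaced by $1$ in the third term, the right side of (4) would tend to $2m\exp(-\gamma^4m/256)$. This is a contradiction for large $m$, for orthonormal bases and for any family of bases with $\gamma$ bounded below.

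The factor is needed in the second term as well. Let $\varphi$ be a unit vector of $H$ orthogonal to $S_d^r(\triangle)$, and consider the noiseless model with regressor $X+\epsilon\varphi$ and $g=\phi_1+\varphi$. The pairs $(z_\ell,Y_\ell)$ are the same as before, and we may take $M_b=1+\sigma$ and $M_\epsilon=1$. Replacing $q$ by $1$ in the second term gives the same contradiction.

## References

[1] Boucheron, S., Lugosi, G. and Massart, P., *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.

[2] Cardot, H., Ferraty, F. and Sarda, P., Spline estimators for the functional linear model, Stat. Sin., 13 (2003), 571–591.

[3] Golub, G. H. and Van Loan, C. F., *Matrix Computations*, Johns Hopkins University Press, 1989.

[4] Guillas, S. and Lai, M.-J., Bivariate splines for spatial functional regression models, J. Nonparametr. Stat., 22 (2010), 477–497. Our theorem numbers, formula numbers and corrections refer to the manuscript version, whose Sections 3 and 4 treat the estimators without and with penalty.

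[5] Hoeffding, W., Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc., 58 (1963), 13–30.

[6] Hsu, D., Kakade, S. M. and Zhang, T., Random design analysis of ridge regression, Found. Comput. Math., 14 (2014), 569–600.

[7] Kuchibhotla, A. K., Brown, L. D., Buja, A. and Cai, J., All of linear regression, arXiv:1910.06386, 2019.

[8] Kuchibhotla, A. K., Brown, L. D., Buja, A., George, E. I. and Zhao, L. H., Valid post-selection inference in assumption-lean linear regression, arXiv:1806.04119, 2018.

[9] Lai, M.-J. and Schumaker, L. L., *Spline Functions on Triangulations*, Cambridge University Press, 2007.

[10] Massart, P., *Concentration Inequalities and Model Selection*, Lecture Notes in Mathematics 1896, Springer, 2007.

[11] Mourtada, J. and Rosasco, L., An elementary analysis of ridge regression with random design, arXiv:2203.08564, 2022.

[12] Pinelis, I., Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab., 22 (1994), 1679–1706.

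[13] Ramsay, J. and Silverman, B. W., *Functional Data Analysis*, Springer, 2005.
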